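# Level set versus volume for Gaussian processes at a non-zero threshold: a sharp square law for fixed designs and a lower bound for sequential ones

Claude

*Autonomous unpublished manuscript*

**Abstract** The Vorob'ev expectation estimates both a level set and its volume. We study how much faster the volume can be learnt than the set, for a continuous centred Gaussian process with unit variance and a non-zero threshold. If a fixed design estimates the volume at rate $n^{-1/2-\gamma}$ with $\gamma>0$, then its mean Vorob'ev deviation is $O(n^{-\gamma/2})$. If sequential designs reach that volume rate, then some fixed design estimates the set at rate $n^{-\beta}$ for all $\beta<\gamma/(2+2\gamma)$. For every $\beta>0$ we then construct a stationary process whose optimal errors over all sequential designs have order $n^{-\beta}$ for the set and $n^{-1/2-2\beta}$ for the volume. One fixed design attains both. Hence the exponent $\gamma/2$ is sharp, and sequential sampling cannot in general improve the rate for the set.

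## 1 Introduction

When a simulator is too costly to be run often, its exceedances of a threshold $T$ are commonly studied through a Gaussian process (GP) model $\xi$. One may then target the random set $\Gamma=\{x:\xi(x)\ge T\}$, or only its volume $\mu(\Gamma)$, which is the probability of failure of reliability analysis [3].

Chevalier, Ginsbourger, Bect and Molchanov [5] proposed to estimate $\Gamma$ by its conditional Vorob'ev expectation. Building on [14], they obtained a mean error $O(s_n^{\max}\sqrt{|\log s_n^{\max}|})$ for a slightly constrained version of it. Here the GP is stationary, the design is fixed, and $s_n^{\max}$ is the largest Kriging standard deviation. On a test case, they also found that a sequential strategy built for the volume learnt the set faster than a space-filling design. Two questions follow. Can sequential designs always improve the rate? Does an accurate volume force an accurate set?

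Later work established the consistency of several sequential strategies, without rates [2, 13]. Rates for the volume are known for particular processes on grids, such as $n^{-3/4}$ for Brownian motion [10, 1]. Closest in spirit to our lower bounds are those of Krieg and Vybíral [8], who bound quadrature errors in periodic Hilbert spaces from below by spectral tails. Their problem is linear, whereas $\mu(\Gamma)$ is a non-linear functional of $\xi$. We know of no earlier bound on the error for the set in terms of the error for the volume.

A simple example shows that such a bound needs a hypothesis. Let $\xi$ be a random Fourier series on $[0,1]$ with odd frequencies only, and let $T=0$. Then $\xi(x+1/2)=-\xi(x)$, so the volume is known to be $1/2$ before any evaluation, however hard the set is to find. We show that, for a continuous centred GP with unit variance, it is enough to assume $T\neq0$.

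Section 2 defines the two errors. Section 3 derives an identity that links the Kriging variance to the volume, and uses it to prove bounds for fixed and for sequential designs. Section 4 constructs a process for which the first bound is attained and sequential designs do not improve either rate.

## 2 The Vorob'ev expectation and its two errors

Throughout, $D\subset\mathbb R^d$ is compact, $\mu$ is a non-atomic probability measure on $D$, and $\xi$ is a centred GP on $D$ with unit variance and continuous paths. Stationarity is not assumed. Evaluations are exact. We write $\varphi$ and $\Phi$ for the standard normal density and c.d.f.

A design $x_1,x_2,\dots$ is *sequential* if each $x_{n+1}$ is a measurable function of the first $n$ results $\mathscr A_n$. *Fixed* designs are the special case of deterministic points. Given $\mathscr A_n$, the process is Gaussian, with the Kriging mean $m_n$ and variance $s_n^2$ computed as if the points were deterministic (see [2]). We write $\mathbb E_n=\mathbb E(\cdot\,|\mathscr A_n)$ and $p_n(x)=\mathbb P(x\in\Gamma|\mathscr A_n)$.

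**Definition 1 (Vorob'ev expectation [9, 5]).** $Q_n$ is a set with $\mu(Q_n)=\int p_n\,d\mu$ and $\{p_n>\alpha\}\subset Q_n\subset\{p_n\ge\alpha\}$ for some $\alpha\in[0,1]$.

Ties are thus split so that the volume is matched exactly. The errors below do not depend on how this is done.

**Definition 2 (set and volume errors).** The mean Vorob'ev deviation and the volume error are
$$\delta_n=\mathbb E\,\mu(Q_n\Delta\Gamma),\qquad v_n=\big(\mathbb E(\mu(Q_n)-\mu(\Gamma))^2\big)^{1/2}.$$
Their infima over all sequential designs are denoted by $\delta_n^{\rm opt}$ and $v_n^{\rm opt}$.

Since $\mu(Q_n)=\mathbb E_n\mu(\Gamma)$, no estimator of the volume has a smaller error than $v_n$, and extra observations never increase $v_n$.

Let $\psi(t)$ be the covariance of $\mathbb 1_{G\ge T}$ and $\mathbb 1_{G'\ge T}$ for a standard normal pair $(G,G')$ with correlation $t$. Plackett's formula [12] and one differentiation give
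$$\psi'(t)=\frac{e^{-T^2/(1+t)}}{2\pi\sqrt{1-t^2}},\qquad |\psi''(t)|\le(1-|t|)^{-3/2}.\tag{1}$$
Let $\mathcal G$ be the closed linear span of the variables $\xi(x)$ in $L^2(\mathbb P)$. For a closed subspace $H\subset\mathcal G$, let $m_H$, $s_H^2$ and $p_H$ be the mean, variance and coverage function given $H$. Considering two copies of $\xi$ that are independent given $H$, we get
$$\operatorname{Cov}(p_H(x),p_H(y))=\psi\big(\operatorname{Cov}(m_H(x),m_H(y))\big).\tag{2}$$

**Property 1.** **(i)** Every estimator of $\Gamma$ based on $\mathscr A_n$ has mean error at least $\mathbb E\int\min(p_n,1-p_n)\,d\mu$, and $\delta_n\le2\,\mathbb E\int p_n(1-p_n)\,d\mu$.

**(ii)** For a fixed design, $\delta_n\le\frac12\int s_n\,d\mu$.

**(iii)** The first $n$ steps of any design can be followed by $n$ deterministic points so that $v_{2n}\le\sqrt{\delta_n/n}$.

*Proof.* (i) For $f:D\to[0,1]$ put $L(f)=\int(f(1-p_n)+(1-f)p_n)\,d\mu$. A set $M$ has conditional mean error $L(\mathbb 1_M)\ge\int\min(p_n,1-p_n)\,d\mu$. Moreover
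$$L(p_n)-L(\mathbb 1_{Q_n})=2\int(\mathbb 1_{Q_n}-p_n)(p_n-\alpha)\,d\mu\ge0.$$

(ii) By (2) and (1),
$$\mathbb E\,p_n(1-p_n)=\psi(1)-\psi(1-s_n^2)\le\frac{\arccos(1-s_n^2)}{2\pi}\le\frac{s_n}4.$$

(iii) Draw $y_1,\dots,y_n$ independently from $\mu$. The estimator $\int p_n\,d\mu+\frac1n\sum_i(\mathbb 1_\Gamma-p_n)(y_i)$ has mean squared error at most $\frac1n\mathbb E\int p_n(1-p_n)\,d\mu\le\delta_n/n$. Some realisation of the $y_i$ does at least as well. ∎

By (iii), an accurate set yields a volume estimate that beats the Monte Carlo rate $n^{-1/2}$. We now turn to the converse.

## 3 From the volume to the level set of a GP

### 3.1 An identity for the Kriging variance

In this subsection, a deterministic finite-dimensional subspace $H\subset\mathcal G$ is observed before a sequential design starts. It is included in every $\mathscr A_k$, so that $s_0=s_H$. Define
$$z_k=\frac{T-m_k}{s_k},\qquad u_k=z_k\varphi(z_k),\qquad Y_{k+1}=\Big(\frac{\xi(x_{k+1})-m_k(x_{k+1})}{s_k(x_{k+1})}\Big)^2-1,$$
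with $u_k=0$ or $Y_{k+1}=0$ when the corresponding denominator vanishes. Then $|u_k|\le1/4$, and the $Y_k$ are martingale differences with variance at most $2$.

**Property 2.** At every $x\in D$:

**(i)** $u_k-\mathbb E_ku_{k+1}=(1-s_{k+1}^2/s_k^2)\,u_k=\mathbb E_k(\mathbb 1_\Gamma(x)Y_{k+1})$, where all terms are zero if $s_k=0$.

**(ii)** $\mathbb Eu_0=T\varphi(T)s_H^2$.

**(iii)** If $s_k\le\bar s$ almost surely for a constant $\bar s$, then $\mathbb E|u_k|\le2\bar s$.

*Proof.* For a standard normal pair with correlation $t$, we have $\mathbb E(G'^2-1|G)=t^2(G^2-1)$. Hence
$$\mathbb E\big(\mathbb 1_{G\ge z}(G'^2-1)\big)=t^2z\varphi(z).\tag{3}$$
Apply this given $\mathscr A_k$, with $G=(\xi(x)-m_k)/s_k$ and $z=z_k$.

If $G'$ is the standardised new observation, then $t^2=1-s_{k+1}^2/s_k^2$, which gives the second equality in (i). If $G'=(\xi(x)-m_{k+1})/s_{k+1}$, then $t^2=s_{k+1}^2/s_k^2$, and conditioning on $\mathscr A_{k+1}$ shows that the left side of (3) is $\mathbb E_ku_{k+1}$. This gives the first equality. The cases with a vanishing variance are immediate. The same computation for the step from no information to $H$ gives (ii).

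For (iii), note that
$$\mathbb P(|G-z|\le1)\ge\varphi(z)e^{-1/2}\,\frac{2\sinh z}{z}\ge e^{-1/2}|z|\varphi(z).$$
Therefore $\mathbb E|u_k|\le e^{1/2}\,\mathbb P(|\xi(x)-T|\le\bar s)\le2\bar s$. ∎

Put $U_k=\mathbb E\int u_k\,d\mu$. Summing (i) gives, for $a<b$,
$$U_a-U_b=\mathbb E\Big[\big(\mu(\Gamma)-\mathbb E_a\mu(\Gamma)\big)\sum_{k=a+1}^bY_k\Big],\qquad\text{so}\qquad|U_a-U_b|\le\sqrt{2(b-a)}\;v_a.\tag{4}$$
This use of the Cauchy–Schwarz inequality along adaptive queries parallels an argument of O'Donnell and Servedio [11] for decision trees.

For an integer $q\ge1$, let
$$S(q)=\sum_{l\ge0}(2^lq)^{1/2}\,v^{\rm opt}_{2^lq}.$$
Here $v^{\rm opt}$ is as in Definition 2, without initial information. If $v_n^{\rm opt}=O(n^{-1/2-\gamma})$ with $\gamma>0$, then $S(q)=O(q^{-\gamma})$.

**Property 3.** With the supremum taken over sequential designs that start from $H$,
$$|T|\varphi(T)\int s_H^2\,d\mu\le\sup|U_0-U_q|+3S(q).$$

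*Proof.* Fix $\varepsilon>0$ and put $q_l=2^lq$. For each $l\ge0$, choose a design with $q_l$ steps and volume error at most $v_{q_l}^{\rm opt}+\varepsilon2^{-l}q_l^{-1/2}$. Run these designs in consecutive blocks, each choosing its points from its own observations only. To block $l\ge1$, append the $l$-th term of a fixed dense sequence in $D$.

Block $0$ ends at time $q$. Block $l+1$ has at most $3q_l$ steps, and at its start the volume error is at most that of design $l$. By (4),
$$|U_q-U_b|\le3S(q)+6\varepsilon$$
whenever $b$ is the end of a block.

At the end of block $l$, $s_b$ is at most the Kriging standard deviation given the first $l$ terms of the dense sequence. This bound is deterministic and tends to zero pointwise, so $U_b\to0$ by Property 2(iii) and dominated convergence. Now use Property 2(ii) and let $\varepsilon\to0$. ∎

### 3.2 Fixed designs

**Proposition 1** *For every fixed design and all $n,q\ge1$,*
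$$4|T|\varphi(T)\,\delta_n^2\le|T|\varphi(T)\int s_n^2\,d\mu\le\sqrt{2q}\;v_n+3S(q).\tag{5}$$
*In particular, if $T\ne0$ and $v_n=O(n^{-1/2-\gamma})$ with $\gamma>0$, then the same design satisfies $\delta_n=O(n^{-\gamma/2})$.*

*Proof.* The first inequality follows from Property 1(ii). For the second, apply Property 3 with $H$ spanned by $\xi(x_1),\dots,\xi(x_n)$, and bound $|U_0-U_q|$ by (4). For the last claim, take $q=n$ and use $v_k^{\rm opt}\le v_k$. ∎

This is the square law. On the scale of polynomial rates, the gain $\sqrt n\,v_n$ over Monte Carlo cannot decay faster than $\delta_n^2$.

### 3.3 Sequential designs

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator of $\xi$ on $L^2(\mu)$, and put $\Lambda(n)=\sum_{i>n}\lambda_i$. By the optimality of the Karhunen–Loève expansion, $\int s_H^2\,d\mu\ge\Lambda(n)$ whenever $\dim H\le n$.

**Proposition 2** *For all $n\ge2$ and $q\ge1$,*
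$$3S(q)\ge|T|\varphi(T)\Lambda(n)-15\,\frac{q\log n}n.\tag{6}$$
*If $T\neq0$ and $v_n^{\rm opt}=O(n^{-1/2-\gamma})$ with $\gamma>0$, then there is a fixed design with $\delta_n=O(n^{-\beta})$ for every $\beta<\gamma/(2+2\gamma)$.*

*Proof.* We first find $H$ with $\dim H\le n$ such that
$$\int\frac{\operatorname{Cov}(\xi(x),e)^2}{s_H^2(x)+n^{-2}}\,\mu(dx)\le\frac{3\log n}n\quad\text{for all unit vectors }e\in\mathcal G,\ e\perp H.\tag{7}$$
Start from $H=\{0\}$, and adjoin a vector violating (7) as long as there is one. Adjoining $e$ lowers $s_H^2(x)$ by $\operatorname{Cov}(\xi(x),e)^2$. It therefore lowers $\int\log(s_H^2+n^{-2})\,d\mu$ by more than $3(\log n)/n$. This integral stays in an interval of length $\log(n^2+1)\le3\log n$, so the procedure stops within $n$ steps.

Now run any sequential design from $H$. For each outcome, its first $q$ points enlarge $H$ by at most $q$ orthonormal vectors. Hence (7) gives
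$$\int\frac{s_0^2-s_q^2}{s_0^2+n^{-2}}\,d\mu\le\frac{3q\log n}n.\tag{8}$$

Fix $x$ with $s_0(x)>1/n$ and put $\theta=1-s_q^2/s_0^2$, which is at most twice the integrand of (8). Let $\tau$ be the first $k<q$ with $s_{k+1}^2<s_0^2/2$, and let $\tau=q$ if there is none. This is a stopping time, because $s_{k+1}$ is determined by $\mathscr A_k$. By Property 2(i),
$$|\mathbb E(u_0-u_\tau)|=\Big|\mathbb E\sum_{k<\tau}\frac{s_k^2-s_{k+1}^2}{s_k^2}\,u_k\Big|\le\tfrac12\mathbb E\theta.$$
Also $|\mathbb E(u_\tau-u_q)|\le\frac12\mathbb P(\theta>\frac12)\le\mathbb E\theta$. At points with $s_0\le1/n$, Property 2(iii) gives $|\mathbb E(u_0-u_q)|\le4/n$. Integrating over $D$ and using (8),
$$|U_0-U_q|\le\frac{9q\log n}n+\frac4n\le\frac{15q\log n}n.$$
Property 3 now proves (6).

Under the assumptions of the second claim, the choice $q=\lceil n^{1/(1+\gamma)}\rceil$ gives
$$\Lambda(n)=O\big(n^{-\gamma/(1+\gamma)}\log n\big).$$
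We turn this into a fixed design by the averaging argument behind randomly pivoted Cholesky [4].

Given $x_1,\dots,x_k$, let $C_k$ be the conditional covariance operator, with kernel $c_k$ and trace $b_k=\int s_k^2\,d\mu$. We may assume $b_k>0$. An evaluation at $y$ lowers the trace by $s_k(y)^{-2}\int c_k(x,y)^2\mu(dx)$. The average of this gain under $s_k^2\,d\mu/b_k$ is $\|C_k\|_{\rm HS}^2/b_k$. Choose $x_{k+1}$ with at least this gain.

Since $C_k\le C_0$, the $n$ largest eigenvalues of $C_k$ sum to at least $b_k-\Lambda(n)$. Thus $\|C_k\|^2_{\rm HS}\ge b_k^2/(4n)$ as long as $b_k\ge2\Lambda(n)$. It follows that
$$b_k\le\max\big(2\Lambda(n),\,e^{-k/(4n)}\big)\quad\text{for all }k,n\ge1.$$
Take $n=\lfloor k/(4\log k)\rfloor$ for large $k$ and apply Property 1(ii). ∎

Combining Proposition 2 with Property 1(iii) gives the following equivalence.

**Corollary 1** *Let $T\ne0$. Then $v_n^{\rm opt}=O(n^{-1/2-\gamma})$ for some $\gamma>0$ if and only if $\delta_n^{\rm opt}=O(n^{-\beta})$ for some $\beta>0$. Both conditions are also equivalent to their analogues for the infima over fixed designs.*

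*Remark.* Proposition 2 does not bound the deviation of the sequential design itself. Such a bound holds when one design learns the volumes at all thresholds: for any sequential design not depending on $T$ and any $\gamma>0$,
$$\int_{\mathbb R}|T|\,v_n(T)\,dT=O(n^{-1/2-\gamma})\quad\Longrightarrow\quad\int_{\mathbb R}\delta_n(T)\,dT=O(n^{-\gamma/2}).$$
Indeed, take $H=\{0\}$ and use this design in every block of the proof of Property 3. This gives $|U_n|\le3\sum_l(2^ln)^{1/2}v_{2^ln}$ for each $T$. Then use $\int Tu_n\,dT=s_n^2$, the identity $\int p_n(1-p_n)\,dT=s_n/\sqrt\pi$, and Property 1(i).

## 4 A stationary example attaining the square law

We write $\asymp$ for equality up to positive factors that do not depend on $n$.

**Proposition 3** *Let $\beta>0$, $T\ne0$, $D=[0,1]$, and let $\mu$ be the Lebesgue measure. There are a centred stationary GP with unit variance and continuous paths, and a fixed design, such that*
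$$s_n^{\max}\asymp\delta_n\asymp\delta_n^{\rm opt}\asymp n^{-\beta},\qquad v_n\asymp v_n^{\rm opt}\asymp n^{-1/2-2\beta}.$$
*The lower bound of order $n^{-\beta}$ holds for every estimator of $\Gamma$ under every sequential design.*

The process is a sum of layers that oscillate on widely separated scales. An unresolved layer blurs the set in proportion to its amplitude, but its first-order effect on the volume averages out. Below, $c$ and $C$ are positive constants depending only on $\beta$ and $T$.

*Proof.* **Step 1: the process.** Put $w_j=4^{-\beta j}$ and $a_j=w_{j-1}-w_j$, so that $\sum_{j>k}a_j=w_k$. With independent standard normal coefficients, let
$$\eta_j(y)=2^{-j/2}\sum_{l=1}^{2^j}(A_{jl}\cos2\pi ly+B_{jl}\sin2\pi ly),\qquad\xi(x)=\sum_{j\ge1}\sqrt{a_j}\,\eta_j(\omega_jx).$$
Here $\omega_1=1$, and $\omega_{j+1}>2^{j+1}\omega_j$ is an integer multiple of $\omega_j$, chosen below. The Salem–Zygmund bound $\mathbb E\sup|\eta_j|=O(\sqrt j)$ (see [7], Chapter 6) shows that the series converges uniformly almost surely. So $\xi$ is continuous, stationary and 1-periodic, with unit variance.

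The covariance $r_j$ of $\eta_j$ satisfies $|r_j|\le1$, $\int_0^1r_j=0$ and $\int_0^1r_j^2=2^{-j-1}$. Define
$$K_j(h)=\sum_{i\le j}a_ir_i(\omega_ih),\qquad g_j=(1-|K_j|)^{-3/2},\qquad I_j=\int_0^1g_j,\qquad V_j=\int_0^1\psi(K_j).$$
Note that $1-|K_j|\ge w_j$. We choose the $\omega_j$ inductively so that
$$I_j\le(1+8^\beta2^{-j/2})I_{j-1},\qquad V_j-V_{j-1}\le8^\beta2^{-j}a_j^2I_{j-1},\tag{9}$$
$$\frac1{\omega_j}\sum_{i=0}^{\omega_j-1}g_{j-1}(i/\omega_j)\le2I_{j-1}.\tag{10}$$

To see that this is possible, put $K(h,y)=K_{j-1}(h)+a_jr_j(y)$. Every $t$ between $K_{j-1}(h)$ and $K(h,y)$ satisfies
$$1-|t|\ge(1-|K_{j-1}(h)|)\big(1-(1-4^{-\beta})|r_j(y)|\big).$$
By convexity,
$$(1-|t|)^{-3/2}\le g_{j-1}(h)\big(1+(8^\beta-1)|r_j(y)|\big)\le8^\beta g_{j-1}(h).$$
Integrating the first of these bounds gives
$$\iint(1-|K|)^{-3/2}\le(1+8^\beta2^{-(j+1)/2})I_{j-1}.$$
The second bound, together with Taylor's formula, (1) and $\int r_j=0$, gives
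$$\iint\psi(K)-V_{j-1}\le8^\beta2^{-j-2}a_j^2I_{j-1}.$$

For a continuous $f$ that is 1-periodic in both variables, $\int_0^1f(h,\omega h)\,dh\to\iint f$ as the integer $\omega$ grows. This form of Fejér's lemma [6] is clear for trigonometric polynomials and follows in general by density. Hence (9) holds for all large $\omega_j$. So does (10), whose left side is a Riemann sum. For $j=1$ we have $K_0=0$, and the conditions hold with $\omega_1=1$. By (9), $\sup_jI_j\le C$.

**Step 2: the fixed design.** Let $E_k$ be the span of the constant function and of $\cos2\pi l\omega_jx$ and $\sin2\pi l\omega_jx$ for $j\le k$ and $1\le l\le2^j$. Its dimension is $n_k=2^{k+2}-3$. Its elements have degree less than $\omega_{k+1}/2$, so they are determined by their values on the grid $G_k=\{i/\omega_{k+1}:0\le i<\omega_{k+1}\}$.

Both the spaces and the grids are nested. By successively completing bases of evaluation functionals, we obtain a sequence $x_1,x_2,\dots$ whose first $n_k$ terms lie in $G_k$ and determine every element of $E_k$.

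On $G_k$, the sum of the layers $j>k$ is constant. Thus $\xi$ agrees there with an element of $E_k$, and the first $n_k$ evaluations reveal $\eta_1,\dots,\eta_k$ exactly. For $n\ge n_k$ this gives $s_n^2\le w_k$. By (2), periodicity and (9), it also gives
$$v_n^2\le\operatorname{Var}\mu(\Gamma)-\operatorname{Var}\mathbb E(\mu(\Gamma)|\eta_1,\dots,\eta_k)=\sum_{j>k}(V_j-V_{j-1})\le C2^{-(1+4\beta)k}.$$
With Property 1(ii), we conclude that
$$2\delta_n\le s_n^{\max}\le Cn^{-\beta},\qquad v_n\le Cn^{-1/2-2\beta}.\tag{11}$$

**Step 3: lower bound for the set.** Consider any sequential design with $n$ steps. Let $k$ be the least integer with $2^k\ge Ln$, where $L$ is a large constant, and put $\sigma=\sqrt{a_k}$. Reveal the whole path of $\zeta=\xi-\sigma\eta_k(\omega_k\,\cdot)$. This can only lower the smallest attainable error.

Given $\zeta$, the design is a sequential design for $\eta_k$. Let $\tilde m$ and $\tilde s^2$ be the resulting mean and variance of $\eta_k$. The covariance operator of $\eta_k$ has $2^{k+1}$ non-zero eigenvalues, all equal to $2^{-k-1}$. Hence
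$$\mathbb E\int_0^1\tilde m^2=\mathbb E\int_0^1(1-\tilde s^2)\le n2^{-k-1}.$$
The set $B=\{y\in[0,1):\tilde s(y)<1/2\text{ or }|\tilde m(y)|>1\}$ therefore satisfies $\mathbb E\mu(B)\le2/L$.

Suppose that $|\zeta(x)-T|\le\sigma$ and that $\omega_kx\bmod1$ lies outside $B$. Then $\xi(x)$ has conditional mean within $2\sigma$ of $T$ and conditional standard deviation at least $\sigma/2$. Any estimator misclassifies such a point with conditional probability at least $\Phi(-4)$. Its mean error is thus at least
$$\Phi(-4)\,\sigma\,\mathbb E\int_{[0,1)\setminus B}W(y)\,dy,\qquad W(y)=\frac1{\sigma\omega_k}\sum_{i=0}^{\omega_k-1}\mathbb 1_{|\zeta((y+i)/\omega_k)-T|\le\sigma}.\tag{12}$$
The variance $1-a_k$ of $\zeta$ lies in $[4^{-\beta},1]$, so $\mathbb EW(y)\ge c$.

For the second moment, let $h=i/\omega_k$. The covariance of $\zeta(0)$ and $\zeta(h)$ is $K_{k-1}(h)+w_k$. The conditional variance $\kappa^2$ of $\zeta(h)$ given $\zeta(0)$ is at least the variance minus the absolute covariance. Consequently
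$$\kappa^2+\sigma^2\ge1-|K_{k-1}(h)|-w_k\ge(1-4^{-\beta})(1-|K_{k-1}(h)|),$$
and so
$$\mathbb P\big(|\zeta(0)-T|\le\sigma,\ |\zeta(h)-T|\le\sigma\big)\le C\sigma\min(1,\sigma/\kappa)\le C\sigma^2g_{k-1}(h).$$
Stationarity, periodicity and (10) give $\mathbb EW(y)^2\le C$.

By the Cauchy–Schwarz inequality, $\mathbb E\int_BW\le CL^{-1/2}$. For $L$ large enough, the bound in (12) is therefore at least $c\sigma\asymp n^{-\beta}$. Together with (11), this proves all the claims about the set.

**Step 4: lower bound for the volume.** Given $q$, apply (5) to the design of Step 2 with $n=L'q$, where $L'$ is an integer. By Step 3 and (11),
$$cn^{-2\beta}\le CL'^{-1/2}n^{-2\beta}+3S(q).$$
Fixing $L'$ large gives $S(q)\ge c'q^{-2\beta}$ for all $q$, with $c'>0$.

By (11), the terms $l\ge l_0$ of $S(q)$ sum to at most $C(2^{l_0}q)^{-2\beta}$. This is less than $c'q^{-2\beta}/2$ for a large constant $l_0$. Since $v^{\rm opt}$ is non-increasing, the other terms sum to at most $l_02^{l_0/2}\sqrt q\,v_q^{\rm opt}$. Hence $v_q^{\rm opt}\ge cq^{-1/2-2\beta}$. ∎

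## 5 Conclusion

For a continuous centred GP with unit variance and a non-zero threshold, the volume can be estimated polynomially faster than by Monte Carlo exactly when the level set can be estimated at a polynomial rate. For a fixed design, a volume rate $n^{-1/2-\gamma}$ forces a mean Vorob'ev deviation $O(n^{-\gamma/2})$. Proposition 3 shows that this exponent is optimal for every $\gamma>0$, even among stationary processes. For those examples, no estimator and no sequential design can improve the bound of [5] by more than its logarithmic factor.

For sequential designs we have not determined the best exponent in Proposition 2. It lies between $\gamma/(2+2\gamma)$ and $\gamma/2$, and these agree to first order as $\gamma\to0$. We also leave open whether a sequential design that is accurate for the volume at a single threshold must itself have a small Vorob'ev deviation.
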